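# Curved Slices: Sharp Hölder Equivalence between Hierarchical Hybrid Sliced Wasserstein and Joint Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Ho proved that the Hierarchical Hybrid Sliced Wasserstein (H2SW) distance is a metric when the transforms of its marginals are injective. We strengthen this to Hölder equivalence with the joint Wasserstein distance on compact domains, for a class of defining functions that includes linear, circular and odd polynomial ones. The exponent improves with a curvature dimension $\kappa$ of the defining functions. On a $d$-dimensional domain with $\kappa\ge2$ and $p\ge2$, it equals $1/\max\{p,(d+1)/2\}$, and this is sharp on model domains. For $p=2$, it exceeds the optimal exponent $2/(d+2)$ of the sliced and max-sliced distances, and no random Lipschitz slicing can do better. For 3D meshes represented by points and normals, the optimal exponent at $p=2$ is $1/3$. For $p=1$ and $K$ polynomial marginals, we obtain $2/(d+K+2)$, whereas linear slicing gives exactly $1/d$.

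## 1 Introduction

The sliced Wasserstein (SW) distance replaces a transport problem by an average of one-dimensional problems. The information lost is measured by the best exponent in $W_p\le C\,\mathrm{SW}_p^\alpha$. After work on $p=1$ [2–5], Zighem [6] determined this exponent on a ball of $\mathbb R^d$, $d\ge 2$, for SW and for max-SW. The respective values are
$$
\frac1{\max\{p,\ 2+(d-2)/\min(p,2)\}}\qquad\text{and}\qquad\frac1{\max\{p,\ (d+2)/2\}}. \tag{1}
$$

Generalized sliced distances [7] use nonlinear projections. For joint distributions with marginals on different domains, Nguyen and Ho [1] project each marginal with its own defining function and take a random linear combination of the results. Their Theorem 1 states that the resulting distance, H2SW, is a metric.

Metricity does not say how close two distributions are when H2SW is small. Nor does it say whether nonlinear slices retain more information than linear ones. We address both questions.

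**Contribution.**

1. We prove a Hölder bound of $W_p$ by H2SW for every $p\ge1$, every number of marginals, and all regular defining functions. Its exponent is never below the SW exponent in (1). It is strictly above it when some marginal is curved and $1<p<(d+2)/2$.
2. We prove an $L^1$ uncertainty principle for the parabola. For a fixed number of polynomial marginals and large $d$, it nearly doubles the exponent at $p=1$.
3. We give matching examples for $p\ge2$ and $\kappa\ge2$. We also show that, for $p\le2$, no random Lipschitz slicing has exponent above $2/(d+1)$.

**Organization.** Section 2 fixes notation and recalls two transport inequalities. Section 3 states the results, Section 4 applies them, and Section 5 concludes. Proofs and related works are in the Appendices.

## 2 Preliminaries

**Heterogeneous joint distributions.** Let $K\ge2$. For $k\le K$, let $M_k$ be an embedded submanifold of a Euclidean space, of dimension $n_k\ge1$, and let $X_k\subset M_k$ be compact. Put $X=\prod X_k$ and $d=\sum n_k$. For $1\le p<\infty$, $W_p$ is the Wasserstein distance on $\mathcal P(X)$ for the Euclidean metric. The mixed Euclidean and great-circle metric of [1] changes only constants. Implicit constants never depend on the distributions or on scale parameters.

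**H2SW distance.** Let $\Omega_k$ be a unit sphere and $g_k\in C^\infty(M_k\times\Omega_k)$. For $\omega=(\theta,\psi)$ uniform on $\prod\Omega_k\times\mathbb S^{K-1}$, set
$$
G_\omega(x)=\sum_k\psi_kg_k(x_k,\theta_k),\qquad H_p(\mu,\nu)=\big(\mathbb E\,W_p^p(G_\omega\sharp\mu,G_\omega\sharp\nu)\big)^{1/p}.
$$
Thus $H_p$ is the distance $\mathrm{H2SW}_p$ of [1] with ground metric $|t-t'|$. It increases with $p$, and $H_p\lesssim W_p$ because the $G_\omega$ are uniformly Lipschitz. The *optimal exponent* $\alpha_p$ is the supremum of those $\alpha$ for which $W_p\lesssim H_p^\alpha$ on $\mathcal P(X)$.

**Multiscale inequality.** Let $J$ be a smooth even probability density supported in the unit ball of $\mathbb R^N$, and let $J_\delta=\delta^{-N}J(\cdot/\delta)$. For distributions on a fixed ball, Theorem 1.3 of [6] gives
$$
W_p^p(\mu,\nu)\lesssim\sum_{\lambda=1,2,4,\dots}\lambda^{-p}\|(\mu-\nu)*J_{1/\lambda}\|_1 .
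$$
Each norm is at most 2. Splitting the sum at $\lambda=D^{-1/s}$ shows that
$$
\|(\mu-\nu)*J_{1/\lambda}\|_1\lesssim\lambda^s\log^c(e\lambda)\,D\ \ (\lambda\ge1)\quad\Longrightarrow\quad W_p\lesssim D^{1/\max\{p,s\}}\log^C(e+1/D). \tag{2}
$$
One can take $C=0$ if $c=0$ and $p\ne s$.

**One-dimensional transport.** Suppose two compactly supported distributions on $\mathbb R$ both dominate $\rho(t)\,dt$, and let $F$ be the difference of their CDFs. Their linear interpolation has flux $\pm F\,dt$, so the continuity equation bound [8, Theorem 8.3.1] gives
$$
W_p^p\le\int_{F\ne0}|F|^p\rho^{1-p}\,dt. \tag{3}
$$

## 3 Stability of the Hierarchical Hybrid Sliced Wasserstein Distance

### 3.1 Regular and Curved Defining Functions

In this subsection we consider one marginal and omit its index.

**Definition 1.** A defining function $g$ is *regular* if:

- **(R1)** For every $\theta$, the map $x\mapsto\Gamma(x,\theta)=(g,\nabla_\theta g)(x,\theta)$ is an injective immersion.
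- **(R2)** Every nonzero covector at every $x\in M$ is a multiple of some $d_xg(x,\theta)$.
- **(R3)** If $f\in C_c^\infty(M)$ and $g(\cdot,\theta)\sharp(f\,dx)=0$ for all $\theta$, then $f=0$.

Condition (R3) is the injectivity assumed in [1]. Conditions (R1) and (R2) are the usual Bolker and visibility conditions of integral geometry.

**Definition 2.** Let $1\le\kappa\le2(n-1)$ be an integer. A regular $g$ is *$\kappa$-curved* if there is a continuous $\varrho\ge0$ on $M\times M$ with the following properties, uniformly for $x,y,y'$ in any compact subset of $M$.

- **(C1)** $\operatorname{vol}\{y:\varrho(x,y)\le s\}\lesssim s^\kappa$.
- **(C2)** For $a\in[1/4,4]$, let $\phi=(1-a)g(x,\cdot)-g(y,\cdot)+a\,g(y',\cdot)$. Then, for all $\theta$ and $N$,
$$|1-a|\,\varrho(x,y)^2+\|\phi\|_{C^N(\Omega)}\le C_N\big(|\phi(\theta)|+|\nabla\phi(\theta)|\big).$$

Every regular function counts as $0$-curved.

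Condition (C2) says quantitatively that three points of $\Gamma(M,\theta)$ are not collinear, except in directions along which $\varrho$ vanishes. Replacing $(a,y,y')$ by $(1/a,y',y)$ replaces $\phi$ by $-\phi/a$. Hence (C2) also holds with $\varrho(x,y')$.

**Proposition 1.** *The following defining functions are regular and $\kappa$-curved.*

| Type | $M$ | $g(x,\theta)$ | $\kappa$ | Model domain |
|---|---|---|---|---|
| linear | $\mathbb R^n$ | $\langle x,\theta\rangle$ | $0$ | closed ball |
| circular | $\{\lVert x\rVert<r\}\subset\mathbb R^n$ | $\lVert x-r\theta\rVert$ | $0$ | closed ball in $M$ |
| polynomial | $\mathbb R^n\setminus\{0\}$, $n\ge2$ | $\sum_{\lvert\alpha\rvert=m}\theta_\alpha x^\alpha$, $m\ge3$ odd | $n-1$ | closed shell centered at $0$ |
| spherical | $\mathbb S^n$, $n\ge2$ | $\lVert x-r\theta\rVert$, $0<r\ne1$ | $n$ | $\mathbb S^n$ |

Appendix A.1 verifies this. The last column is used only for sharpness.

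**Inversion.** Call a smooth function $b(y,\theta,\tau)$ *admissible* if it is compactly supported in $y$ and is a sum $b'+b''$ of the following form. The term $b''$ is rapidly decreasing in $\tau$ with all derivatives. The term $b'$ is supported over a compact subset of $\{d_yg\ne0\}$ and satisfies $|\partial_{y,\theta}^\alpha\partial_\tau^jb'|\lesssim(1+|\tau|)^{n-1-j}$. Define
$$
B_bu(\tau,\theta)=\int_M e^{-i\tau g(y,\theta)}b(y,\theta,\tau)u(y)\,dy,\qquad N_bu(x)=\int_\Omega\int_{\mathbb R}e^{i\tau g(x,\theta)}B_bu(\tau,\theta)\,d\tau\,d\theta .
$$

**Proposition 2.** *If $g$ is regular and $X\subset M$ is compact, there is an admissible $b$ such that $N_bu=u$ on $X$ for all smooth $u$.*

The proof, in Appendix A.2, adds a finite-rank correction to the classical parametrix [9, 10]. For polynomial slices we also need the following inequality.

**Proposition 3.** *If $0<\delta\le1/4$ and $f\in C_c^\infty(\mathbb R^2)$ is supported in $\{(a,b):|a|\le1,\ |b-a^2|\le\delta\}$, then*
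$$\|f\|_1\lesssim\delta^{3/2}\log^2(1/\delta)\,\|\hat f\|_1 .$$

This is proved in Appendix A.3. The area of the support alone would give the factor $\delta$. A bump on a $\delta^{1/2}\times\delta$ rectangle shows that $3/2$ is optimal.

### 3.2 Comparison with the Joint Wasserstein Distance

**Upper bounds.** From now on, $g_k$ is $\kappa_k$-curved and $\kappa=\sum\kappa_k$.

**Theorem 1.** *Let $p\ge1$, $q=\min\{p,2\}$, and*
$$
\beta=1+\frac{d-1}q+\Big(1-\frac1q\Big)\Big(1-\frac\kappa2\Big)_+ .
$$
*For all $\mu,\nu\in\mathcal P(X)$,*
$$
H_p\ \lesssim\ W_p\ \lesssim\ H_p^{1/\max\{p,\beta\}}\log^C(e+1/H_p).
$$
*The logarithm can be omitted if $\kappa\notin\{1,2\}$ and $p\ne\beta$.*

Appendix A.4 contains the proof. We write a test function as $\mathbb E\,h_\omega(G_\omega(x))$ and estimate $h_\omega$ at the point $G_\omega(x)$, rather than uniformly on the line. Curvature makes different frequencies almost orthogonal there.

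**Theorem 2.** *If every marginal is linear or polynomial, then for every $p\ge1$,*
$$
W_p\lesssim H_p^{1/\max\{p,\ d+1-\kappa/2\}}\log^C(e+1/H_p).
$$

The proof, in Appendix A.5, applies Proposition 3 once in each curved direction.

**Optimality.**

**Theorem 3.** *(i) Suppose $X$ has nonempty interior in $\prod M_k$, and let $p\le2$. Let $G$ be any random 1-Lipschitz function on $X$. If $W_p(\mu,\nu)\lesssim(\mathbb E\,W_p^p(G\sharp\mu,G\sharp\nu))^{\alpha/p}$ on $\mathcal P(X)$, then $\alpha\le2/(d+1)$.*

*(ii) Suppose all marginals are as in Proposition 1, on their model domains, and at least one is linear or polynomial. Then $\alpha_p\le1/\max\{p,(d+1)/2\}$ for every $p\ge1$.*

The examples are constructed in Appendix A.6. Combining Theorems 1 and 3 gives the exact exponent.

**Corollary 1.** *In the setting of Theorem 3(ii), if $\kappa\ge2$ and $p\ge2$, then*
$$\alpha_p=\frac1{\max\{p,\ (d+1)/2\}}.$$

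## 4 Applications

**3D meshes.** The mesh experiments of [1] use a linear function for points in $\mathbb R^3$ and a circular function for normals in $\mathbb S^2$. For points in a ball and $r\ne1$, we have $d=5$ and $\kappa=2$. Therefore
$$
W_2\lesssim H_2^{1/3}\log^C(e+1/H_2).
$$
No distribution of Lipschitz slices gives an exponent above $1/3$.

**Polynomial versus linear slices.** Take $K$ polynomial marginals on shells, so that $\kappa=d-K\ge2$. Since $X$ is bounded and contains a ball of $\mathbb R^d$, the exponents (1) are optimal on $X$. The comparison is as follows.

| | SW | max-SW | H2SW |
|---|---|---|---|
| $p=1$ | $\frac1d$ | $\frac2{d+2}$ | between $\frac2{d+K+2}$ and $\frac2{d+1}$ |
| $2\le p\le\frac{d+1}2$ | $\frac2{d+2}$ | $\frac2{d+2}$ | $\frac2{d+1}$ |

The origin must be excluded for an exponent independent of the degree $m$. Otherwise, moving a Dirac mass slightly away from the origin shows $\alpha_p\le1/m$.

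## 5 Conclusion

For regular defining functions on compact domains, H2SW is Hölder equivalent to the joint Wasserstein distance. At $p=2$, two curved directions suffice to reach the best exponent available to any random Lipschitz slicing. We have not determined the exact exponent for $p<2$ or for $\kappa<2$, and we have not tracked how the constants depend on the dimension.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Linear and polynomial functions.** Here $g=\langle\theta,\Phi(x)\rangle$, where $\Phi(x)=x$ or $\Phi(x)=(x^\alpha)_{|\alpha|=m}$ is an injective immersion on $M$. The vector $\Gamma(x,\theta)$ consists of the components of $\Phi(x)$ along and orthogonal to $\theta$, which gives (R1). Surjectivity of $d\Phi^{\top}$ gives (R2), and the Cramér–Wold theorem gives (R3).

In the polynomial case take $\varrho(x,y)=|x\wedge y|$, which satisfies (C1) with $\kappa=n-1$. We have $\phi(\theta)=\langle\theta,v\rangle$ with $v=(1-a)\Phi(x)-\Phi(y)+a\Phi(y')$. Thus $|\phi|^2+|\nabla\phi|^2=|v|^2$ and $\|\phi\|_{C^N}\lesssim|v|$. Also,
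$$|(1-a)P(x)-P(y)+aP(y')|\lesssim|v|$$
for every homogeneous $P$ of degree $m$ with bounded coefficients.

Let $l_{y,x}$ be a linear form of norm at most 1 that vanishes at $y$ and equals $\operatorname{dist}(x,\mathbb Ry)$ at $x$. The choices $P=l_{y,x}\,l_{y',x}\langle x,\cdot\rangle^{m-2}$ and $P=l_{x,y}\langle y,\cdot\rangle^{m-1}$ give
$$
|1-a|\varrho(x,y)\varrho(x,y')\lesssim|v|,\qquad \varrho(x,y)\lesssim\varrho(x,y')+|v|.
$$
Together these prove (C2).

**Circular function.** We have $\nabla_\theta g=-rx^\perp/g$, where $x^\perp=x-\langle x,\theta\rangle\theta$. So $\Gamma$ smoothly determines $x^\perp$ and $r-\langle x,\theta\rangle=(g^2-|x^\perp|^2)^{1/2}>0$. This proves (R1). Every ray from $x$ meets $r\mathbb S^{n-1}$, which proves (R2).

For (R3) we use a classical moment argument. If the transform of $f$ vanishes, then the polynomials $Q_j(z)=\int|x-z|^{2j}f(x)\,dx$ vanish on $r\mathbb S^{n-1}$. Since $\Delta Q_j$ is a multiple of $Q_{j-1}$, induction and the maximum principle give $Q_j\equiv0$. Hence $f*e^{-|\cdot|^2}=0$, and $f=0$.

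**Spherical function.** Writing $\Gamma=(t,w)$, we have
$$
x=\frac{1+r^2-t^2}{2r}\,\theta-\frac tr\,w, \tag{4}
$$
which proves (R1). The function $g$ is a smooth function of $\langle x,\theta\rangle$ with nonzero derivative. This gives (R2) and, by Cramér–Wold, (R3).

By (4), the image $\Gamma(\mathbb S^n,\theta)$ lies in a level set of
$$U(t,w)=|w|^2+\frac{t^2}4+\frac{(1-r^2)^2}{4t^2}.$$
This function is smooth and strongly convex on $t\ge|1-r|$. Let $P,Y,Y'$ be the images of $x,y,y'$, and suppose first that $a\le1$. Put $Z=(1-a)P+aY'$ and $D=|Z-Y|\asymp|\phi(\theta)|+|\nabla\phi(\theta)|$. Then
$$
(1-a)|P-Y'|^2\lesssim U(Y)-U(Z)\lesssim D.
$$
Since $|P-Y|\le|P-Y'|+D$, we also have $(1-a)|P-Y|^2\lesssim D$.

For a function $\Psi$ with bounded $C^2$ norm, Taylor's formula at $Z$ now gives $|(1-a)\Psi(P)-\Psi(Y)+a\Psi(Y')|\lesssim D$. By (4), each $\partial_{\theta'}^\alpha g(\cdot,\theta')$ is such a function of $\Gamma(\cdot,\theta)$, uniformly in $\theta,\theta'$. Hence $\|\phi\|_{C^N}\lesssim D$. The substitution $(a,y,y')\mapsto(1/a,y',y)$ handles $a>1$. So (C1) and (C2) hold with $\varrho=|x-y|$ and $\kappa=n$. ∎

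### A.2 Proof of Proposition 2

**Parametrix.** Fix $\zeta\in C_c^\infty(M)$ equal to 1 on $X$. By (R1), the map $(\tau,\theta)\mapsto\tau\,d_yg(y,\theta)$ is a submersion for $\tau\ne0$. By (R2) and compactness, there is a smooth $\chi\ge0$, compactly supported in $\{d_yg\ne0\}$, such that every nonzero covector near $\operatorname{supp}\zeta$ is attained at a point where $\chi>0$. Let $b_0=\chi(y,\theta)|\tau|^{n-1}$, smoothed near $\tau=0$.

The kernel of $N_{b_0}$ is $\iint e^{i\tau(g(x,\theta)-g(y,\theta))}b_0\,d\tau\,d\theta$. It is smooth off the diagonal, by (R1) and integration by parts. Near the diagonal, write $g(x,\theta)-g(y,\theta)=\langle x-y,e(x,y,\theta)\rangle$ in a chart, and integrate over the fibers of the submersion $\xi=\tau e$. Up to a smooth term, the kernel becomes $\int e^{i\langle x-y,\xi\rangle}a(x,y,\xi)\,d\xi$. Here $a$ is smooth for $\xi\ne0$, homogeneous of degree zero, and positive when $x=y$ is near $\operatorname{supp}\zeta$.

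So $N_{b_0}$ is a pseudodifferential operator of order zero, elliptic there. Let $P$ be a properly supported right parametrix on this region. The expansion of $P^{\top}(e^{-i\tau g}b_0)$ [12, §18] shows that it equals $e^{-i\tau g}b_1$, where $b_1$ is a symbol of order $n-1$ that decreases rapidly off $\operatorname{supp}\chi$. Thus $b_1$ is admissible, and $\zeta N_{b_1}=\zeta+S$, where $S$ has a $C_c^\infty$ kernel.

**Correction.** On $L^2(M)$, the operator $I+S$ is Fredholm of index zero. Its kernel $V$ and the kernel $V'$ of its adjoint consist of $C_c^\infty$ functions. Take a cutoff $\zeta'$ equal to 1 on $X$ and on the supports of all elements of $V'$.

By (R3), no nonzero element of $V'$ is orthogonal to all the functions
$$w=\zeta'\iint e^{i\tau g(\cdot,\theta)}c(\tau,\theta)\,d\tau\,d\theta,\qquad c\in C_c^\infty .$$
So we can choose such functions $w_j$, with coefficients $c_j$, that form a basis of a complement of the range of $I+S$. Let $(e_j)$ be an orthonormal basis of $V$, and let $Fu=\sum\langle u,e_j\rangle w_j$. On $X$ we have $Fu=N_{b_2}u$, where $b_2=e^{i\tau g}\sum c_j\bar e_j$ is admissible.

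Now $I+S+F$ is invertible, and its inverse is $I+S'$ where $S'$ has a $C_c^\infty$ kernel. Hence $N_{b_1+b_2}(I+S')u=u$ on $X$. By nonstationary phase, $B_{b_1+b_2}S'=B_{b_3}$ with $b_3$ rapidly decreasing. Take $b=b_1+b_2+b_3$. ∎

### A.3 Proof of Proposition 3

We may assume that $\delta$ is a power of $1/4$. Put $\Lambda=\log(1/\delta)$ and $\mathcal N=\{|a|\le2,\ |b-a^2|\le2\delta\}$.

**Step 1: a norm.** Let $I$ range over the dyadic subintervals of $[-2,2]$ of length $r\in[\delta^{1/2},1]$. Denote the center of $I$ by $c$ and its parent by $I^+$. Let $\vartheta_I(a)$ be a rescaling of a fixed bump, equal to 1 on $3I$ and supported in $4I$. When $r=1$, set $\vartheta_{I^+}\equiv1$. Define
$$\chi_I=\vartheta_{I^+}-\vartheta_I\ \ (r>\delta^{1/2}),\qquad \chi_I=\vartheta_{I^+}\ \ (r=\delta^{1/2}).$$
The $\chi_I$ sum to 1 along each maximal chain of intervals. So for $h,u\in L^2(\mathcal N)$,
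$$
h*u=\sum_I(1_Ih)*(\chi_Iu). \tag{5}
$$

Put $e_1=(\delta/r)(1,2c)$, $e_2=(0,\delta)$, $T_I\xi=(e_1\cdot\xi,\ e_2\cdot\xi)$, and $v_I=1/\det T_I=r/\delta^2$. Fix a Schwartz function $w$ with $|w|\ge1$ on $[0,1]^2$ and $\operatorname{supp}\check w\subset[-\frac12,\frac12]^2$. For $j\in\mathbb Z^2$ let $w_{I,j}=w(T_I\cdot-j)$. For $u\in L^2(\mathcal N)$, define
$$
\|u\|_*=\sup_{I,j}v_I^{-1/2}\|w_{I,j}\,\widehat{\chi_Iu}\|_2 .
$$
The support of $\chi_Iu$ has area $O(r\delta)$, so $\|u\|_*\lesssim\delta^{3/2}\|u\|_\infty$.

**Step 2: a bilinear estimate.** We claim that
$$
\|\hat h\hat u\|_2\lesssim\Lambda\|h\|_2\|u\|_*\qquad(h,u\in L^2(\mathcal N)). \tag{6}
$$
Let $E_1,E_2$ be the supports of the inverse transforms of $w_{I,j}\widehat{1_Ih}$ and $w_{I,j}\widehat{\chi_Iu}$. Both lie in $\{|a-c|\lesssim r,\ |b-a^2|\lesssim\delta\}$. If $r>\delta^{1/2}$, their first coordinates are separated by at least $r-\delta/r\ge r/2$.

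A point $(a,b)\in E_1\cap(z-E_2)$ satisfies $|a^2+(z_1-a)^2-z_2|\lesssim\delta$, and the derivative of this quadratic at $a$ has size $\gtrsim r$. Therefore $|E_1\cap(z-E_2)|\lesssim\delta^2/r=v_I^{-1}$. For $r=\delta^{1/2}$, the same bound follows from the area of $E_1$.

Apply Cauchy–Schwarz to the convolution, and use $\sum_j|w_{I,j}|^2\asymp\sum_j|w_{I,j}|^4\asymp1$. This gives
$$
\|\widehat{1_Ih}\,\widehat{\chi_Iu}\|_2^2\lesssim\sum_jv_I^{-1}\|w_{I,j}\widehat{1_Ih}\|_2^2\,\|w_{I,j}\widehat{\chi_Iu}\|_2^2\lesssim\|1_Ih\|_2^2\|u\|_*^2 .
$$
For fixed $r$, the terms of (5) have boundedly overlapping supports. There are $O(\Lambda)$ values of $r$, so (6) follows.

The translate of $\check w_{I,j}$ by $(c,c^2)$ is supported in $\mathcal N$. Thus (6) gives $\|w_{I,j}\hat u\|_2\lesssim\Lambda v_I^{1/2}\|u\|_*$. Let $P_{I,j}(\xi)=1+|T_I\xi-j|^2$. Summing over translates yields
$$
\|\hat u/P_{I,j}\|_2\lesssim\Lambda v_I^{1/2}\|u\|_*. \tag{7}
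$$

**Step 3: a quadratic estimate.** Let $m(a,b)=m_0(a)\,m_0((b-a^2)/\delta)$, where $m_0\in C_c^\infty(-2,2)$ is real and equals 1 on $[-1,1]$. We claim that
$$
Z\in L^2,\quad|Z|\le|\hat u|^2\quad\Longrightarrow\quad\|m\check Z\|_*\le C_0\Lambda^2\|u\|_*^2. \tag{8}
$$
By duality, $\|w_{I,j}(\chi_Im\check Z)^\wedge\|_2$ is the supremum of $|\langle Z,\Psi\rangle|$, where $\check\Psi=\chi_Im\,(\bar w_{I,j}\varphi)^\vee$ and $\|\varphi\|_2=1$.

Multiplication by $P_{I,j}$ corresponds to the differential operator $1+\sum_l(-ie_l\cdot\nabla-j_l)^2$. The derivatives of $\chi_Im$ along $e_1,e_2$ of order at most two are bounded, because $|a-c|\lesssim r$ on its support and $\delta\le r^2$. By the Leibniz rule, $\|P_{I,j}\Psi\|_2\lesssim1$. Moreover, the inverse transform of $P_{I,j}\Psi$ is supported in $\mathcal N$. So (6) and (7) give
$$
|\langle Z,\Psi\rangle|\le\|\hat u\,P_{I,j}\Psi\|_2\,\|\hat u/P_{I,j}\|_2\lesssim\Lambda^2v_I^{1/2}\|u\|_*^2,
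$$
which proves (8).

**Step 4: truncation.** Let $S=\sup\{|\langle f,u\rangle|:u\in L^2(\mathcal N),\ \|u\|_*\le1\}$. This is finite by (7), since $\hat f$ is Schwartz. Given such a $u$, put $t=2C_0\Lambda^2$ and $Z=\hat u\,1_{|\hat u|>t}$. Then $|tZ|\le|\hat u|^2$, so $\|m\check Z\|_*\le1/2$.

Since $|\hat u-Z|\le t$ and $m=1$ on $\operatorname{supp}f$, we obtain $|\langle f,u\rangle|\le t\|\hat f\|_1+S/2$. Therefore $S\le2t\|\hat f\|_1$. Finally, test with $u=f/|f|$, taken to be zero where $f=0$. It satisfies $\|u\|_*\lesssim\delta^{3/2}$. ∎

### A.4 Proof of Theorem 1

Let $\sigma=\mu-\nu$. Let $b_1,\dots,b_K$ be any admissible symbols, and put $B=\bigotimes_kB_{b_k}$. Let $L\ge1$, and let $\eta$ be smooth and supported in $\{\xi\in\mathbb R^K:1/2\le|\xi|\le2\}$. Define
$$
h_\omega(t)=\int_0^\infty e^{i\tau t}\eta(\tau\psi/L)\,Bu(\tau\psi,\theta)\,\tau^{K-1}d\tau .
$$
In Steps 1–4 we assume $\|u\|_\infty\le1$. All bounds are uniform when $\eta$ ranges over a bounded subset of $C^\infty$.

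**Step 1: a uniform bound.** The $j$-th $\tau$-derivative of $\tau^{K-1}\eta(\tau\psi/L)\prod b_k(y_k,\theta_k,\tau\psi_k)$ is $O(L^{d-1-j})$, uniformly in $\psi$. Integrating by parts in $\tau$, the kernel of $u\mapsto h_\omega(t)$ is $O(L^d(1+L|t-G_\omega(y)|)^{-2})$.

Choose $k$ with $|\psi_k|\ge K^{-1/2}$. The contribution of $b_k''$ decreases rapidly in $L$. On the support of $b_k'$ we have $|\nabla_{y_k}G_\omega|\gtrsim1$, so integration in $y_k$ gains a factor $L^{-1}$. Thus
$$
|h_\omega(t)|\lesssim L^{d-1}. \tag{9}
$$

**Step 2: one marginal.** We omit the index $k$. Fix $x$ in the marginal domain, $a\in[1/4,4]$ and $m\in C_c^\infty(-3,3)$. Put $\epsilon=|1-a|$ and
$$
Q(f,f')=\iint m(\tau/L)\,e^{i(1-a)\tau g(x,\theta)}B_bf(\tau,\theta)\overline{B_bf'(a\tau,\theta)}\,d\tau\,d\theta .
$$
We claim that there is a weight $w>0$ such that
$$
|Q(f,f')|\lesssim\|wf\|_2\|wf'\|_2,\qquad\int w^2\lesssim L^{n-1}(1+L\epsilon)^{-\kappa/2}\log^\kappa(e+L\epsilon). \tag{10}
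$$
Here the integrals in $y$ are over the compact support of $b$, and the first constant is controlled by a $C^N$ norm of $m$.

Suppose first that $\kappa\ge1$. Split $Q$ smoothly into dyadic pieces with $1+|\tau|\asymp\ell$, where $1\le\ell\lesssim L$. The kernel of each piece has phase $\tau\phi(\theta)$, with $\phi$ as in (C2), and amplitude of size $\ell^{2n-2}$.

Let $D=\|\phi\|_{C^1}$. By (C2), on $|t|\asymp1$ the function $t\phi(\theta)/D$ has bounded derivatives and gradient bounded below. Nonstationary phase in $(t,\theta)=(\tau/\ell,\theta)$ bounds the kernel by $C_N\ell^{2n-1}(1+\ell D)^{-N}$. This bound is trivial when $\ell=1$ or $D=0$.

By (R1), when one of $y,y'$ is fixed, the set of values of the other with $D\le s$ has diameter $O(s)$. Hence $(1+\ell D)^{-n-1}$ has integral $O(\ell^{-n})$ in either variable. Also $D\gtrsim\epsilon\varrho(x,y)^2+\epsilon\varrho(x,y')^2$. Schur's test with $N=3n+1$, followed by Cauchy–Schwarz in $\ell$, gives the first part of (10) with
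$$
w(y)^2=\sum_\ell\ell^{n-1}\big(1+\ell\epsilon\varrho(x,y)^2\big)^{-2n}.
$$
By (C1), $\int w^2\lesssim\sum_\ell\ell^{n-1}(1+\ell\epsilon)^{-\kappa/2}$. These terms increase with $\ell$ because $n-1\ge\kappa/2$. They grow geometrically, up to constants, while $\ell\le1/\epsilon$, and $O(\log(e+L\epsilon))$ terms remain. This proves the second part.

For $\kappa=0$, take $w^2=L^{n-1}$. By Cauchy–Schwarz it suffices to show
$$\iint_{|\tau|\le12L}|B_bf|^2\lesssim L^{n-1}\|f\|_2^2 .$$
When $a=1$, the derivative bound in (C2) follows from (R1). The argument above then bounds the $\ell$-th piece of this integral by $C\ell^{n-1}\|f\|_2^2$, which suffices for $n\ge2$. For $n=1$ and fixed $\theta$, the kernel of $B_{b'}B_{b'}^*$ is $O((1+|\tau-\tau'|)^{-2})$, and $B_{b''}$ is Hilbert–Schmidt. So the bound holds in this case too.

**Step 3: a mean-square bound.** Fix $x\in X$ and put $v(\xi,\theta)=e^{i\sum\xi_kg_k(x_k,\theta_k)}Bu(\xi,\theta)$. Expand the square and substitute $\tau'=a\tau$ and $\xi=\tau\psi$. This gives
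$$
\mathbb E|h_\omega(G_\omega(x))|^2=c\int_{1/4}^4a^{K-1}\iint|\xi|^K\eta(\xi/L)\overline{\eta(a\xi/L)}\,v(\xi,\theta)\overline{v(a\xi,\theta)}\,d\xi\,d\theta\,da .
$$
Fix $m\in C_c^\infty(-3,3)$ equal to 1 on $[-2,2]$. A Fourier series on $[-\pi,\pi]^K$ gives
$$
|\xi|^K\eta(\xi/L)\overline{\eta(a\xi/L)}=L^K\sum_{j\in\mathbb Z^K}c_j(a)\prod_km(\xi_k/L)e^{ij_k\xi_k/L},
$$
where $c_j(a)$ decreases rapidly in $j$, uniformly in $a$.

Each term produces a tensor product of the forms of Step 2, with constants growing polynomially in $j$. Norms of bounded forms on Hilbert spaces multiply under tensor products. Since $|u|\le1$, (10) yields
$$
\sup_{x\in X}\mathbb E|h_\omega(G_\omega(x))|^2\lesssim L^{d-1}\Theta(L),\qquad\Theta(L)=\int_0^{3L}\frac{\log^\kappa(e+t)}{(1+t)^{\kappa/2}}\,dt, \tag{11}
$$
where now $\kappa=\sum\kappa_k$. We have $\Theta(L)\lesssim L^{(1-\kappa/2)_+}\log^c(eL)$, with $c=0$ unless $\kappa\in\{1,2\}$.

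**Step 4: transport.** Define
$$
A_\omega(t)=L|h_\omega(t)|+|h_\omega'(t)|+\int_{-1/L}^{1/L}|h_\omega''(t+s)|\,ds .
$$
Treating the cases $|t-t'|\le1/L$ and $|t-t'|>1/L$ separately gives
$$|h_\omega(t)-h_\omega(t')|\le|t-t'|\,\big(A_\omega(t)+A_\omega(t')\big).$$
For $j\le2$ and $|s|\le1/L$, the function $L^{-j}h_\omega^{(j)}(\cdot+s)$ corresponds to the cutoff $(i|\xi|)^je^{iLs|\xi|}\eta(\xi)$. So it satisfies (9) and (11). Let $q'\ge2$ be the conjugate exponent of $q$. Interpolating between these two bounds gives
$$
\sup_{x\in X}\|A_\omega(G_\omega(x))\|_{L^{q'}(\omega)}\lesssim L^{1+(d-1)/q}\Theta(L)^{1-1/q}\lesssim L^\beta\log^c(eL).
$$
Couple $G_\omega\sharp\mu$ and $G_\omega\sharp\nu$ monotonically. Hölder's inequality, applied jointly in $\omega$ and the coupling, gives
$$
\Big|\mathbb E\int h_\omega(G_\omega(x))\,d\sigma(x)\Big|\lesssim L^\beta\log^c(eL)\,H_q(\mu,\nu). \tag{12}
$$

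**Step 5: summation.** The norm $\|\sigma*J_{1/\lambda}\|_1$ is the supremum of $\int u\,d\sigma$ over $u=f*J_{1/\lambda}$ with $|f|\le1$. Such a function satisfies $\|u\|_{C^j}\lesssim\lambda^j$. Apply Proposition 2 in every variable. On $X$ we get
$$
u(x)=\iint e^{i\sum\xi_kg_k(x_k,\theta_k)}Bu(\xi,\theta)\,d\xi\,d\theta .
$$
Decompose this integral dyadically in $|\xi|$. The part with $|\xi|\lesssim1$ contributes $O(H_1)$ to $\int u\,d\sigma$, since $Bu$ is bounded there and $e^{i\tau t}$ is $|\tau|$-Lipschitz. In polar coordinates, the part with $|\xi|\asymp L$ is a constant times $\mathbb E\,h_\omega(G_\omega(x))$, so (12) applies.

For $L>\lambda$, split $\eta$ into $K$ pieces so that $|\xi_k|\gtrsim L$ on the $k$-th piece. Integrating by parts in $y_k$ writes $\xi_k^{d+1}Bu$ as a finite sum of terms $\tilde B(\mathcal Du)$. Here $\tilde B$ has admissible symbols and $\mathcal D$ is a differential operator of order at most $d+1$. Applying (12) to these terms gains a factor $(\lambda/L)^{d+1}$.

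Since $\beta\le d$ and $H_q\le H_p$, summing over $L$ gives
$$\|\sigma*J_{1/\lambda}\|_1\lesssim\lambda^\beta\log^c(e\lambda)H_p.$$
The theorem follows from (2). ∎

### A.5 Proof of Theorem 2

Write $g_k=\langle\theta_k,\Phi_k(x_k)\rangle$, where $\Phi_k$ takes values in $\mathbb R^{N_k}$. Put $N=\sum N_k$. The map $\Phi=(\Phi_k)_k$ is bi-Lipschitz on $X$, and $G_\omega=\langle e_\omega,\Phi\rangle$ for the unit vector $e_\omega=(\psi_k\theta_k)_k$.

Let $f=(\Phi\sharp\mu-\Phi\sharp\nu)*J_\delta$. Then $|\hat f(\tau e_\omega)|\le\tau|\hat J(\delta\tau e_\omega)|\,W_1(G_\omega\sharp\mu,G_\omega\sharp\nu)$. Polar coordinates in each block give
$$
\|\hat f\|_1=c\,\mathbb E\int_0^\infty|\hat f(\tau e_\omega)|\prod_k|\psi_k|^{N_k-1}\tau^{N-1}d\tau\lesssim\delta^{-N-1}H_1. \tag{13}
$$

For a compact set $E$, let $A(E)$ be the least constant such that $\|h\|_1\le A(E)\|\hat h\|_1$ for all smooth $h$ supported in $E$. Fourier inversion gives $A(E)\le|E|$. If $E$ lies in a product space, with projection $E'$ and fibers $E_x$, then
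$$
A(E)\le A(E')\sup_xA(E_x). \tag{14}
$$
To see this, apply the fiber inequality for each $x$. Then apply the inequality for $E'$ to the partial Fourier transform at each fiber frequency.

Let $E_k$ be the closed $\delta$-neighborhood of $\Phi_k(X_k)$. For a linear marginal, $A(E_k)\lesssim1$.

For a polynomial marginal we may assume $\delta$ is small. Multiplying $h$ by a fixed $C_c^\infty$ function increases $\|\hat h\|_1$ by at most a constant factor. By a partition of unity and a relabeling, we may thus work where the coordinate $s$ corresponding to $x_1^m$ satisfies $|s|\gtrsim1$. For $2\le i\le n_k$, let $a_i,b_i$ be the coordinates corresponding to $x_1^{m-1}x_i$ and $x_1^{m-2}x_i^2$. On this part of $E_k$ we have $b_i=a_i^2/s+O(\delta)$. Each of the other $N_k-2n_k+1$ coordinates is determined by $s$ and the $a_i$, up to $O(\delta)$.

Apply (14) successively to $s$, to the pairs $(a_i,b_i)$, and to the other coordinates. The variable $s$ costs $O(1)$. Each pair costs $O(\delta^{3/2}\log^2(1/\delta))$, by Proposition 3 after a bounded rescaling. Each other coordinate costs $O(\delta)$. Hence
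$$A(E_k)\lesssim\delta^{N_k-n_k+\kappa_k/2}\log^{2\kappa_k}(e/\delta).$$
Since $f$ is supported in $\prod E_k$, (13) and (14) give
$$
\|f\|_1\lesssim\delta^{-(d+1-\kappa/2)}\log^{2\kappa}(e/\delta)\,H_p .
$$
Now apply (2) to $\Phi\sharp\mu$ and $\Phi\sharp\nu$. ∎

### A.6 Proof of Theorem 3

We repeatedly use the following fact. A 1-Lipschitz function pushes arclength on a curve forward to a measure that dominates Lebesgue measure on the image of the curve.

**(i)** In a chart, choose $N\asymp\lambda^d$ segments of length $\asymp1/\lambda$ whose $2N$ endpoints are $c/\lambda$-separated. Let $\gamma$ be normalized arclength on their union. Label the endpoints of each segment $x_j,y_j$ in an independent random order, and set
$$
\mu=\frac\gamma2+\frac1{2N}\sum\delta_{x_j},\qquad\nu=\frac\gamma2+\frac1{2N}\sum\delta_{y_j}.
$$
Testing with the distance to $\{y_j\}$ gives $W_1(\mu,\nu)\gtrsim1/\lambda$.

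Fix $G$, and let $n(t)$ count the segments whose endpoints are mapped to opposite sides of $t$. In (3) we may take $\rho=c\lambda n(t)/N$. The average of $F(t)^2$ over the labels is $n(t)/(4N^2)$. So the average of $W_2^2(G\sharp\mu,G\sharp\nu)$ is $O(1/(N\lambda))$.

Averaging also over $G$, we find a labeling with $\mathbb E\,W_2^2(G\sharp\mu,G\sharp\nu)\lesssim\lambda^{-d-1}$. Letting $\lambda\to\infty$ proves (i).

**(ii)** Let the first marginal be linear or polynomial, and let $\mathcal E$ be the set of nonspherical indices. Fix an interior point $x^0\in X$ whose first coordinate is nonzero.

For $k\in\mathcal E$ and every $\theta$, the function $g_k(\cdot,\theta)$ takes values both above and below $g_k(x_k^0,\theta)$ in the interior of $X_k$. For linear and circular functions this holds because the gradient is nonzero. For polynomials it follows from homogeneity if $g_k(x_k^0,\theta)\ne0$, and from oddness otherwise. By compactness, there are a finite set $Y_k\subset\operatorname{int}X_k\setminus\{x_k^0\}$, a connected neighborhood $U_k\subset X_k$ of $x^0_k$, and $c>0$ such that
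$$
\min_{Y_k}g_k(\cdot,\theta)+c\le g_k(x,\theta)\le\max_{Y_k}g_k(\cdot,\theta)-c\qquad(x\in U_k,\ \theta\in\Omega_k). \tag{15}
$$

*The bound $\alpha_p\le1/p$.* We adapt the hidden-atom example of [6]. Take a rectifiable curve in $X\setminus\{x^0\}$ through the points $(y,x_2^0,\dots,x_K^0)$, $y\in Y_1$. Let $\gamma$ be its normalized arclength, and let $x^1$ be a point on it. By (15), the image of the curve under every $G_\omega$ contains $G_\omega(x^0)$.

Consider $(1-\epsilon)\gamma+\epsilon\delta_{x^0}$ and $(1-\epsilon)\gamma+\epsilon\delta_{x^1}$. They satisfy $W_p\gtrsim\epsilon^{1/p}$, whereas $H_p\lesssim\epsilon$ by (3).

It remains to prove $\alpha_p\le2/(d+1)$.

*The background measure.* Now let $\gamma$ be the product of normalized arclength on a curve in $\prod_{k\in\mathcal E}X_k$ through $\prod_{k\in\mathcal E}Y_k$ and the uniform measures on the spheres. Put
$$
U=\prod_{k\in\mathcal E}U_k\times\prod_{k\notin\mathcal E}X_k,\qquad s=\sum_{k\in\mathcal E}|\psi_k|,\qquad\Pi=\prod_{k\notin\mathcal E}\min\{1,s/|\psi_k|\}^{n_k/2}.
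$$
By (15), the nonspherical part of $G_\omega$ maps the curve onto an interval containing the $cs$-neighborhood of the image of $\prod_{k\in\mathcal E}U_k$.

On $\mathbb S^n$ with $n\ge2$, the variable $\langle y,\theta\rangle$ has density proportional to $(1-t^2)^{n/2-1}$. So the set $\{y:|g(y,\theta)-g(x,\theta)|\le\epsilon\}$ has measure $\gtrsim\min\{1,\epsilon\}^{n/2}$. Convolving the laws of the summands of $G_\omega$, we obtain
$$
G_\omega\sharp\gamma\ge c\,\Pi\,dt\quad\text{on the interval }G_\omega(U). \tag{16}
$$

*The perturbation.* On a box in $\prod_{k\in\mathcal E}U_k$, choose coordinates $(z,v)$, with $z\in\mathbb R$, in which the nonspherical part of $G_\omega$ equals $zA_\omega(v)+A'_\omega(v)$ with $|A_\omega|\lesssim s$. If the first marginal is linear, take its first coordinate as $z$. If it is polynomial in $y$, use $z=y_1^m$ and the ratios $y_i/y_1$.

Fix a nonzero bump $\chi(z)\ge0$ in this box, and put $\chi_\lambda=\lambda^{-4d}\partial_z^{4d}(\chi\sin\lambda z)$. Then
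$$
\int|\hat\chi_\lambda(\xi)|\max\{1,\lambda/|\xi|\}^d\,d\xi\lesssim1. \tag{17}
$$

On each sphere $\mathbb S^n$, take $\asymp\lambda^n$ smooth probability bumps $\varphi$ at scale $1/\lambda$, with $c/\lambda$-separated supports. Write $\tilde\varphi(\tau)=\int e^{-i\tau g(\cdot,\theta)}\varphi$. We claim that, uniformly in $\theta$,
$$
\sum_\varphi|\tilde\varphi(\tau)|^2\lesssim\lambda^n\min\{1,\lambda/|\tau|\}^n. \tag{18}
$$
Indeed, the only critical points of $g(\cdot,\theta)$ are $\pm\theta$, and they are nondegenerate. For the $O(1)$ bumps within $C/\lambda$ of them, stationary phase gives $|\tilde\varphi|\lesssim\min\{1,\lambda^2/|\tau|\}^{n/2}$. For a bump at distance $R\ge C/\lambda$, nonstationary phase gives $|\tilde\varphi|\lesssim(1+|\tau|R/\lambda)^{-n}$. There are $O((\lambda R)^n)$ bumps within distance $R$, and summing proves (18).

Let $v$ run over a grid of spacing $1/\lambda$. Form all the signed measures
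$$
\sigma_j=\lambda^{-1}\chi_\lambda'(z)\,dz\otimes\delta_v\otimes\bigotimes_{k\notin\mathcal E}\varphi_k .
$$
There are $N\asymp\lambda^{d-1}$ of them. They have mass zero, bounded total variation, and $c/\lambda$-separated supports. Let $\sigma=c_0N^{-1}\sum\varepsilon_j\sigma_j$ with independent random signs $\varepsilon_j$, where the constant $c_0$ ensures $\|\sigma_+\|\le1/2$. Define
$$
\mu=\sigma_++(1-\|\sigma_+\|)\gamma,\qquad\nu=\sigma_-+(1-\|\sigma_+\|)\gamma .
$$
The function equal to $\varepsilon_j\lambda^{-1}\cos\lambda z$ on $\operatorname{supp}\sigma_j$ is $O(1)$-Lipschitz. For large $\lambda$ it shows that $W_1(\mu,\nu)\gtrsim\lambda^{-1}\int\chi\sin^2\lambda z\,dz\gtrsim1/\lambda$.

*The slices.* Let $F_j$ be the CDF of $G_\omega\sharp\sigma_j$. It vanishes if $A_\omega(v)=0$. Otherwise, Fourier inversion gives
$$
\|F_j\|_\infty\le\lambda^{-1}\int|\hat\chi_\lambda(\xi)|\prod_{k\notin\mathcal E}\big|\tilde\varphi_k\big(\xi\psi_k/A_\omega(v)\big)\big|\,d\xi .
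$$
For fixed $v$, apply Minkowski's inequality over the bumps, followed by (18) and (17). Summing over $v$ gives $\sum_j\|F_j\|_\infty^2\lesssim N\lambda^{-2}\Pi^2$.

By Khintchine's inequality, the CDF $F$ of $G_\omega\sharp\sigma$ satisfies $\mathbb E_\varepsilon|F(t)|^p\lesssim(\lambda^{-(d+1)/2}\Pi)^p$. It vanishes outside the bounded interval $G_\omega(U)$. So (3) and (16) give
$$
\mathbb E_\varepsilon W_p^p(G_\omega\sharp\mu,G_\omega\sharp\nu)\lesssim\lambda^{-p(d+1)/2}\,\Pi\le\lambda^{-p(d+1)/2}.
$$
Averaging over $\omega$, some choice of signs has $H_p(\mu,\nu)\lesssim\lambda^{-(d+1)/2}$. Since $W_p(\mu,\nu)\gtrsim1/\lambda$, we conclude that $\alpha_p\le2/(d+1)$. ∎

## Appendix B. Related Works

**Comparisons for linear slices.** For $\mathrm{SW}_1$, Bonnotte [2] obtained the exponent $1/(d+1)$, and Carlier, Figalli, Mérigot and Wang [3] obtained the sharp exponent $1/d$. For max-SW with $p=1$, Bobkov and Götze [4] proved the exponent $2/(d+2)$, and Niles-Weed and Shkrob [5] proved its optimality. Quellmalz, Buecher and Steidl [13] transferred Bonnotte's bound to linear slices of a sphere. From Zighem [6] we take the multiscale inequality, the scheme of interpolating uniform and mean-square bounds on profiles, and the use of a common background measure in the examples. The gain over (1) comes from (11) and Proposition 3.

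**Generalized Radon transforms.** The pseudodifferential analysis behind Proposition 2 is classical [9, 10]. Homan and Zhou [11] proved Sobolev stability under the Bolker condition. That condition fails for the joint defining function $G_\omega$ where some $\psi_k=0$ with $n_k\ge2$. For this reason we invert each marginal separately and tensorize (10).

**Harmonic analysis and discrepancy.** The proof of Proposition 3 uses Fefferman's convolution argument [14], a Whitney decomposition as in [15], and a norm modeled on the wave envelopes of [16]. Its last step is the truncation method used for Kashin representations [17]. The random-sign examples of Theorem 3 are in the spirit of the probabilistic upper bounds of discrepancy theory [18].
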